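# High-dimensional perceptrons: the fixed point equations from a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider empirical risk minimization with a convex loss and an $\ell_2$ penalty, on Gaussian inputs labelled by a one-layer teacher, when the sample size $n$ grows proportionally to the dimension $d$. Aubin, Krzakala, Lu and Zdeborová used the convex Gaussian min-max theorem to show that the overlaps of the estimator converge to the solution of a scalar problem. We give a direct proof in three steps. First, the estimator solves the empirical version of their fixed point equations exactly, with an explicit vector $\hat g$ in the role of the Gaussian noise. Second, a Jacobian computation shows that the density of $\hat g$ is at most $4\sqrt d$ times the standard Gaussian density. Third, Chebyshev's inequality absorbs this factor and convexity gives the limit. The proof uses no comparison inequality, minimax theorem or smoothness assumption on the loss.

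## 1 Introduction

When $n$ and $d$ are comparable, the performance of a linear classifier trained on synthetic Gaussian data is governed by a few scalar equations, long known from the replica method. The main theorem of Aubin, Krzakala, Lu and Zdeborová [1, Thm. 2.2] establishes these equations for every convex loss with an $\ell_2$ penalty. It underlies their comparison of logistic and hinge regression with the Bayes-optimal estimator. This paper proves that theorem, and its version for real labels [1, Thm. III.1], by multivariable calculus and the law of large numbers.

**Data model —** The matrix $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1)$ entries and rows $x_i^\top$, and $n/d\to\alpha\in(0,\infty)$. The labels are
$$y_i=\varphi\big(x_i^\top w^\star/\sqrt d\big),$$
where the measurable activation $\varphi$ may be randomized, independently for each sample. The teacher $w^\star$ is independent of $X$, and $\|w^\star\|^2/d\to\rho>0$ in $L^1$. The Gaussian teacher of [1] is an example.

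**Empirical risk minimization —** Fix $\lambda>0$ and a measurable real-valued loss $l(y,z)$ that is convex in $z$. The estimator and its overlaps are
$$\hat w=\arg\min_{w}\ \sum_{i=1}^n l\big(y_i,x_i^\top w/\sqrt d\big)+\frac\lambda2\|w\|^2,\qquad m=\frac{\hat w^\top w^\star}{d},\qquad q=\frac{\|\hat w\|^2}{d}.\tag{1}$$

**Related works —** The proof in [1] dualizes the loss and applies the convex Gaussian min-max theorem (CGMT) [3, 4], which combines Gordon's comparison inequality [2] with a minimax theorem on compact sets. A further result [5, Thm. 6.1(iii)] passes from optimal values to optimizers. This remains the standard route; see [6] for a recent extension and bibliography. Other proofs of such formulas use approximate message passing [7, 8] or leave-one-out expansions [9]. These works, and Bellec's single-index analysis [10], already contain the idea that the fitted values become nearly Gaussian once a multiple of the loss gradient is added. Malik and Hassibi [11] relate this correction to the Gaussian vectors of the CGMT.

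The closest method to ours is the Kac–Rice approach of Maillard, Ben Arous and Biroli [12], Asgari, Montanari and Saeed [13], and Montanari and Saeed [14]. They estimate an expected determinant to exponential order by random matrix theory, and then study a rate function on probability measures. This also reaches non-convex problems, under smoothness assumptions. Our eq. (10) is a first-moment formula of their type, and the term $\log(1+s\ell'')$ in the rate function of [14] is an asymptotic counterpart of our determinant bound. The identity (11) is an instance of the computation behind Taylor's Gaussian kinematic formula [15], where expected determinants are coefficients of the Gaussian volume of a tube.

**Main contributions —** We observe that convexity makes all these coefficients nonnegative, so each is controlled by the value of the series at radius $\sqrt d$. That value is the Gaussian Jacobian of the map that produces $\hat g$. The result is Proposition 2.3, a finite-size statement about the minimizer itself, which we have not seen before.

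Its proof, in Sec. 3, replaces Gordon's inequality, the minimax theorem, the truncation to compact sets and the transfer from values to optimizers. It needs none of the spectral or large deviation analysis of [12–14]. Sec. 4 takes the limit of a three-variable function by the usual convexity arguments, a step that the CGMT route also needs (compare [5]). Routine facts are collected in the supplementary material (SM). The argument relies on the rotation invariance of the $\ell_2$ penalty, and we make no claim about other regularizers.

## 2 Main technical results

For a convex function $\ell:\mathbb R\to\mathbb R$ and $\tau>0$, let
$$\mathcal M_\tau[\ell](x)=\min_z\Big\{\ell(z)+\frac{(z-x)^2}{2\tau}\Big\},$$
and let $\mathcal P_\tau[\ell](x)$ be the minimizer. We set $\mathcal P_0[\ell](x)=x$. In scalar expectations, $s$ is standard normal, $y=\varphi(\sqrt\rho\,s)$, and $g$ is an independent standard normal variable.

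**Theorem 2.1 (Binary classification with $\ell_2$ regularization).** *Let the labels be $\pm1$ and let $l(y,z)=\ell(yz)$, with $\ell:\mathbb R\to\mathbb R$ any convex function. The problem*
$$\min_{\mu\in\mathbb R,\ \delta\ge0}\ \sup_{\tau>0}\Big\{\frac{\lambda(\mu^2+\delta^2)}2-\frac{\delta^2}{2\tau}+\alpha\,\mathbb E\,\mathcal M_\tau[\ell](\delta g+\mu sy)\Big\}\tag{2}$$
*has a unique solution $(\mu^*,\delta^*)$, and*
$$m\longrightarrow\sqrt\rho\,\mu^*,\qquad q\longrightarrow(\mu^*)^2+(\delta^*)^2\tag{3}$$
*in probability and in $L^1$. For some $\tau^*$, the triple $(\mu^*,\delta^*,\tau^*)$ solves*
$$(\lambda\tau+\alpha)\,\mu=\alpha\,\mathbb E[syP],\qquad(\lambda\tau+\alpha-1)\,\delta=\alpha\,\mathbb E[gP],\qquad\delta^2=\alpha\,\mathbb E[(x-P)^2],\tag{4}$$
*where $x=\delta g+\mu sy$ and $P=\mathcal P_\tau[\ell](x)$. If $\delta^*>0$, then $\tau^*$ is positive and attains the supremum in (2). Conversely, every solution of (4) with $\delta\ge0$ and $\tau>0$ has $(\mu,\delta)=(\mu^*,\delta^*)$.*

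The case $\delta^*=0$ can occur, for instance when $\ell$ is minimal at $0$. Then (4) holds trivially with $\tau^*=0$.

For real labels, an integrability condition is needed for the formula to make sense. It is left implicit in [1]. We assume that
$$\mathbb E\,\big|\mathcal M_\tau[l(\varphi(\sqrt{\bar\rho}\,s),\cdot)](0)\big|<\infty\quad\text{for all }\tau>0\tag{A}$$
for some $\bar\rho>\rho$. For the teacher $w^\star\sim\mathcal N(0,\rho I_d)$ of [1, Thm. III.1] we also allow $\bar\rho=\rho$. In that case (A) says only that the expectation in (5) below is finite.

**Theorem 2.2 (Regression with $\ell_2$ regularization).** *Assume (A). Write $\theta=(\mu,\delta)$ and define*
$$\begin{gathered}K(\theta,\tau)=\alpha\,\mathbb E\,\mathcal M_\tau[l(y,\cdot)](\mu s+\delta g),\\ H(\theta,\tau)=\frac\lambda2\|\theta\|^2-\frac{\delta^2}{2\tau}+K(\theta,\tau),\qquad G(\theta)=\sup_{\tau>0}H(\theta,\tau).\end{gathered}\tag{5}$$
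*Then $G$ has a unique minimizer $\theta^*$ on $\Theta=\mathbb R\times[0,\infty)$, and (3) holds in probability. If $\delta^*>0$, then $\nabla H(\theta^*,\tau^*)=0$ for some $\tau^*>0$. Every stationary point $(\theta,\tau)\in\Theta\times(0,\infty)$ of $H$ satisfies $\theta=\theta^*$ and $H(\theta,\tau)=G(\theta)$.*

*The convergence (3) also holds in $L^1$ if $\sup_d\mathbb E\,b(y_1)^4<\infty$, where $b(y)$ is the right derivative of $l(y,\cdot)$ at $0$.*

Both theorems come from the following statement at finite size.

**Proposition 2.3 (Exact fixed point).** *Let $n\ge2$, $d\ge3$ and $s\in\mathbb R^n$. Let $L(z)=\sum_il_i(z_i)$ with each $l_i$ convex and $C^2$, and let $B\in\mathbb R^{n\times(d-1)}$ have independent standard normal entries. Put*
$$(\hat\mu,\hat v)=\arg\min_{\mu,v}\ L(\mu s+Bv)+\frac{\lambda d}2\big(\mu^2+\|v\|^2\big),\qquad\hat\delta=\|\hat v\|,\qquad\hat\theta=(\hat\mu,\hat\delta).\tag{6}$$
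*There are $\hat\tau>0$ and $\hat g\in\mathbb R^n$, both functions of $B$, with the following properties.*

*(i) The point $(\hat\theta,\hat\tau)$ is stationary for the function $H_d$ obtained from (5) by replacing $K$ with*
$$K_d(\theta,\tau)=\frac1d\sum_{i=1}^n\mathcal M_\tau[l_i](\mu s_i+\delta\hat g_i).$$

*(ii) For every Borel set $A\subset\mathbb R^n$, we have $\mathbb P(\hat g\in A)\le4\sqrt d\int_A\gamma$, where $\gamma$ is the standard Gaussian density on $\mathbb R^n$.*

## 3 The fixed point at finite size

This section proves Proposition 2.3. Put $\hat z=\hat\mu s+B\hat v$ and $\hat u=\nabla L(\hat z)$. The optimality conditions of (6) are
$$s^\top\hat u=-\lambda d\,\hat\mu,\qquad B^\top\hat u=-\lambda d\,\hat v.\tag{7}$$

If $\nabla L(0)=0$, then $\hat\theta=0$, and the proposition holds with $\hat\tau=1$ and $\hat g$ a column of $B$.

Otherwise $\hat v\ne0$ almost surely. Indeed, on the event $\hat v=0$, the number $\hat\mu$ minimizes $L(\mu s)+\lambda d\mu^2/2$, so $\hat u$ equals a deterministic vector $u_0$. By (7), $u_0=0$ would force $\hat\mu=0$ and then $\nabla L(0)=0$. Hence $u_0\neq0$, and the condition $B^\top u_0=0$ has probability zero.

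By (7) we then also have $\hat u\ne0$, and we define
$$\hat e=\frac{\hat v}{\|\hat v\|},\qquad\hat g=B\hat e+\sqrt d\,\frac{\hat u}{\|\hat u\|},\qquad\hat\tau=\frac{\sqrt d\,\hat\delta}{\|\hat u\|}.\tag{8}$$

**Stationarity —** By (8), $\hat\mu s+\hat\delta\hat g=\hat z+\hat\tau\nabla L(\hat z)$. This says that $\hat z_i=\mathcal P_{\hat\tau}[l_i](\hat\mu s_i+\hat\delta\hat g_i)$. The standard rules
$$\partial_x\mathcal M_\tau(x)=\frac{x-\mathcal P_\tau(x)}\tau,\qquad\partial_\tau\mathcal M_\tau(x)=-\frac{(x-\mathcal P_\tau(x))^2}{2\tau^2}\tag{9}$$
and (7) give, at $(\hat\theta,\hat\tau)$,
$$\partial_\mu K_d=\frac{s^\top\hat u}d=-\lambda\hat\mu,\qquad\partial_\delta K_d=\frac{\hat g^\top\hat u}d=-\lambda\hat\delta+\frac{\hat\delta}{\hat\tau},\qquad\partial_\tau K_d=-\frac{\|\hat u\|^2}{2d}=-\frac{\hat\delta^2}{2\hat\tau^2}.$$
This proves (i).

**A monotone field —** We next write $\hat g$ as an injective function of $\hat a=B\hat e$. For $a\in\mathbb R^n$, let $\theta(a)=(\mu,\delta)$ minimize $L(\mu s+\delta a)+\frac{\lambda d}2\|\theta\|^2$ over $\mathbb R^2$. Put $z=\mu s+\delta a$ and $u=\nabla L(z)$. These are $C^1$ functions of $a$ by the implicit function theorem, and
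$$s^\top u=-\lambda d\,\mu,\qquad a^\top u=-\lambda d\,\delta.$$
On the open set $U=\{a:\delta(a)>0\}$ we may therefore define
$$F=\frac u\delta,\qquad f=\frac F{\|F\|},\qquad c=-a^\top f>0,\qquad T(a)=a+\sqrt d\,f(a).$$
None of these maps depends on $B$. Restricting (6) to $v\in\mathbb R\hat e$ shows that $\theta(\hat a)=\hat\theta$. Thus $\hat a\in U$ and $\hat g=T(\hat a)$.

For $a,a'\in U$, convexity of $L$ and the two optimality conditions give
$$0\le(u-u')^\top(z-z')=\delta\delta'\,(F-F')^\top(a-a')-\lambda d\,\|\theta-\theta'\|^2.$$
So $F$ is monotone. This has two consequences.

* *The map $T$ is injective.* If $T(a)=T(a')$, then
$$0\le(F-F')^\top(a-a')=-\sqrt d\,(\|F\|+\|F'\|)(1-f^\top f').$$
Hence $f=f'$, and so $a=a'$.
* *The field $f$ has nonnegative curvature.* Let the columns of $Q=Q(a)$ be an orthonormal basis of $f^\perp$. Then $S=Q^\top Df\,Q=Q^\top DF\,Q/\|F\|$ satisfies $\xi^\top S\xi\ge0$ for all $\xi$.

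A real matrix with a nonnegative quadratic form has no negative real eigenvalue, so its determinant is nonnegative. In particular the sum $\sigma_j$ of the $j\times j$ principal minors of $S$ is nonnegative, with $\sigma_0=1$. Also, $Df$ has range in $f^\perp$, so $\det DT=\det(I+\sqrt d\,S)$.

**Change of variables —** Let $k=d-2$. For $e$ in the unit sphere $\mathbb S^k\subset\mathbb R^{d-1}$, let the columns of $R=R(e)$ be an orthonormal basis of $e^\perp$. By (7), $B^\top f(\hat a)$ is parallel to $\hat e$. Therefore $B$ has the form
$$B=\Gamma(a,e,Z):=ae^\top+QZR^\top,\qquad Z\in\mathbb R^{(n-1)\times k},$$
with $a=\hat a$ and $e=\hat e$. The domain and the target of $\Gamma$ both have dimension $n(d-1)$. The bases $Q$ and $R$ can be chosen locally $C^1$, and we cut $U\times\mathbb S^k$ into countably many pieces on which this is done.

To find the Jacobian, differentiate the identities $Be=a$, $B^\top f=-ce$ and $Q^\top BR=Z$ along a variation $(\dot a,\dot e,\dot Z)$ with $\dot e=R\eta$. Since $BR=QZ$, we get
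$$\dot Be=\dot a-QZ\eta,\qquad R^\top\dot B^\top f=-Z^\top Q^\top Df\,\dot a-c\,\eta,\qquad Q^\top\dot BR=\dot Z+(\text{terms in }\dot a,\eta).$$
The left-hand sides are orthonormal coordinates of $\dot B$. The first two equations do not involve $\dot Z$, so a Schur complement gives
$$|\operatorname{Jac}\Gamma|=\left|\det\begin{pmatrix}I_n&-QZ\\-Z^\top Q^\top Df&-cI_k\end{pmatrix}\right|=\det(cI_k+Z^\top SZ).$$
No absolute value is needed on the right, because the matrix has a nonnegative quadratic form.

For any $C^1$ map and any $h\ge0$, the change of variables formula gives $\int_{\Gamma(E)}h\le\int_E(h\circ\Gamma)\,|\operatorname{Jac}\Gamma|$, with equality when the map is injective. Take for $h$ the density of $B$. Since $\|\Gamma(a,e,Z)\|_F^2=\|a\|^2+\|Z\|_F^2$, we obtain
$$\mathbb P(\hat g\in A)\le\frac{|\mathbb S^k|}{(2\pi)^{k/2}}\int_{T^{-1}(A)}\gamma(a)\ \mathbb E_Z\det(cI_k+Z^\top SZ)\,da,\tag{10}$$
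where $Z$ now has independent standard normal entries.

**The determinant —** By the Leibniz expansion, distinct $j\times j$ minors of $Z$ are orthogonal in $L^2$, and each has second moment $j!$. By the Cauchy–Binet formula, each $j\times j$ principal minor of $Z^\top SZ$ therefore has mean $j!\,\sigma_j$. Writing $[t^k]$ for the coefficient of $t^k$, we find
$$\mathbb E_Z\det(cI_k+Z^\top SZ)=\sum_{j=0}^k\binom kjc^{k-j}\,j!\,\sigma_j=k!\,[t^k]\Big(e^{ct}\det(I+tS)\Big).\tag{11}$$
This power series has nonnegative coefficients. Evaluating it at $t=\sqrt d$ shows that (11) is at most $k!\,d^{-k/2}e^{c\sqrt d}\det DT(a)$.

Moreover $\|T(a)\|^2=\|a\|^2-2c\sqrt d+d$, so $\gamma(a)\,e^{c\sqrt d}=e^{d/2}\gamma(T(a))$. Inserting both facts in (10) and using the injectivity of $T$,
$$\mathbb P(\hat g\in A)\le C_d\int_{T^{-1}(A)}\gamma(T(a))\det DT(a)\,da\le C_d\int_A\gamma,\qquad C_d=\frac{|\mathbb S^k|\,k!\,e^{d/2}}{(2\pi d)^{k/2}}.$$
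The duplication formula gives $|\mathbb S^k|\,k!=2^{k+1}\pi^{k/2}(k/2)!$. Stirling's bound then yields
$$C_d=2\,(d/2)!\,(2e/d)^{d/2}\le2\sqrt{\pi d}\;e^{1/(6d)}\le4\sqrt d.$$
This proves (ii). ∎

## 4 Reaching the high-dimensional limit

The functions $K$ and $K_d$ are finite, convex and differentiable on $\mathbb R^2\times(0,\infty)$. They are nonincreasing in $\tau$ and concave in $1/\tau$ (SM I). The next lemma uses only these properties. It therefore applies both to $(K,H,G)$ and to $(K_d,H_d,G_d)$, where $G_d=\sup_\tau H_d$.

**Lemma 4.1 (Stationary points are optimal).** *The function $G(\theta)-\frac\lambda2\|\theta\|^2$ is convex and lower semicontinuous on $\Theta$. If $\theta_0\in\Theta$ and $\nabla H(\theta_0,\tau_0)=0$, then $G(\theta_0)=H(\theta_0,\tau_0)$ and*
$$G(\theta)\ge G(\theta_0)+\frac\lambda2\|\theta-\theta_0\|^2\qquad\text{for all }\theta\in\Theta.$$

*Proof.* The function $K$ is the supremum of its tangent planes. Each has the form $\psi(\theta)-\beta^2\tau/2$ with $\psi$ affine and $\beta\ge0$. For $\delta\ge0$ we have $\sup_\tau\{-\delta^2/(2\tau)-\beta^2\tau/2\}=-\beta\delta$. So $G$ is the supremum of the quadratics
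$$\frac\lambda2\|\theta\|^2+\psi(\theta)-\beta\delta,$$
which proves the first claim.

For the tangent plane at a stationary point, $\partial_\tau H=0$ gives $\beta=\delta_0/\tau_0$. The corresponding quadratic then has value $H(\theta_0,\tau_0)$ and gradient $\nabla_\theta H=0$ at $\theta_0$. It thus equals $H(\theta_0,\tau_0)+\frac\lambda2\|\theta-\theta_0\|^2$. Finally, $\tau_0$ maximizes $H(\theta_0,\cdot)$ by concavity in $1/\tau$. ∎

We now prove Theorem 2.2.

**Reduction to Proposition 2.3 —** Condition on $w^\star$. By passing to subsequences, we may treat $r_d=\|w^\star\|/\sqrt d$ as a deterministic sequence tending to $\sqrt\rho$. As in [1], rotate $w^\star$ onto the first axis, and write $X=[\,s\ \ B\,]$ and $w=\sqrt d\,(\mu,v)$. Then $y_i=\varphi(r_ds_i)$, the matrix $B$ is independent of $(s,y)$, and (1) takes the form (6). The overlaps are $m=r_d\hat\mu$ and $q=\|\hat\theta\|^2$.

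Replace each $l(y_i,\cdot)$ by a $C^2$ convex function $l_i$ within $1/d$ of it in supremum norm (SM I). The objective in (6) is $\lambda d$-strongly convex and changes by at most $n/d$, so its minimizer moves by $O(d^{-1/2})$. It therefore suffices to prove $\hat\theta\to\theta^*$ for the losses $l_i$. We apply Proposition 2.3 to them, conditionally on $(s,y)$.

**Law of large numbers —** Fix $(\theta,\tau)$. For $g\in\mathbb R^n$ put
$$J(g)=\frac1d\sum_{i=1}^n\mathcal M_\tau[l(y_i,\cdot)](\mu s_i+\delta g_i),$$
so that $|K_d(\theta,\tau)-J(\hat g)|\le n/d^2$. For a standard Gaussian $g$, the terms of this sum are independent. The ordinary law of large numbers over $(s_i,y_i)$ gives $\mathbb E_gJ\to K(\theta,\tau)$ and $\sqrt d\,\operatorname{Var}_gJ\to0$ in probability (SM II). By Proposition 2.3(ii) and Chebyshev's inequality,
$$\mathbb P\big(|J(\hat g)-\mathbb E_gJ|>\varepsilon\ \big|\ s,y\big)\le\frac{4\sqrt d\,\operatorname{Var}_gJ}{\varepsilon^2}\longrightarrow0.$$
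Hence $K_d(\theta,\tau)\to K(\theta,\tau)$ in probability. The same argument gives $\|\hat g\|^2/d\to\alpha$.

Every subsequence thus has a further subsequence along which, almost surely, $\|\hat g\|^2/d\to\alpha$ and $K_d\to K$ at all rational points. Fix such a realization. The rest of the proof is deterministic. By Lemma I.1 of the SM, $K_d\to K$ and $\nabla K_d\to\nabla K$ locally uniformly.

**Convergence of the overlaps —** If $\delta>0$, then $H(\theta,\tau)\to-\infty$ as $\tau\to0$, by (13) in SM I. Lemma I.1, applied to the convex functions $\kappa\mapsto-H_d(\theta,1/\kappa)$ on $(0,\infty)$, gives
$$G_d(\theta)\to G(\theta)<\infty\qquad\text{whenever }\delta>0.$$
By Lemma 4.1, $G$ is lower semicontinuous and strongly convex. It therefore tends to infinity at infinity and has a unique minimizer $\theta^*\in\Theta$. By convexity, $G(\theta^*+(0,t))\to G(\theta^*)$ as $t\downarrow0$.

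Each $G_d$ is finite, because $\mathcal M_\tau[l_i]\le l_i$. By Proposition 2.3(i) and Lemma 4.1, it is convex and minimal at $\hat\theta$. For both $G_d$ and $G$, convexity shows that the infimum over $\{\delta>0\}$ equals the minimum over $\Theta$. Lemma I.1 on this open half-plane then gives $G_d(\hat\theta)\to G(\theta^*)$. Consequently, for every $\theta$ with $\delta>0$,
$$\frac\lambda2\|\theta-\hat\theta\|^2\le G_d(\theta)-G_d(\hat\theta)\longrightarrow G(\theta)-G(\theta^*).$$
Taking $\theta=\theta^*+(0,t)$ and letting $t\downarrow0$ proves $\hat\theta\to\theta^*$. This is (3) in probability. Convergence in $L^1$ follows from the moment bound in SM II.

**Fixed point equations —** Suppose $\delta^*>0$. We check that $\hat\tau$ stays in a compact subset of $(0,\infty)$.

For large $d$ we have $\hat\delta>0$. Apply Cauchy–Schwarz to the identity $\hat g^\top\hat u/d=-\lambda\hat\delta+\hat\delta/\hat\tau$, using $\|\hat u\|=\sqrt d\,\hat\delta/\hat\tau$. This gives the upper bound $\lambda\hat\tau\le1+\|\hat g\|/\sqrt d$.

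For a lower bound, choose $\tau_1<1$ with $H(\theta^*,\tau_1)<H(\theta^*,1)$. Then $H_d(\hat\theta,\tau_1)<H_d(\hat\theta,1)$ for large $d$. Concavity in $1/\tau$ forces the maximizer $\hat\tau$ to be at least $\tau_1$.

So $\hat\tau$ has a limit point $\tau^*\in(0,\infty)$, and $\nabla H_d(\hat\theta,\hat\tau)=0$ passes to the limit as $\nabla H(\theta^*,\tau^*)=0$. The claim about arbitrary stationary points is Lemma 4.1. Theorem 2.2 is proved. ∎

**Binary labels —** With two label values, (A) and the moment condition on $b$ hold automatically. Since $y=\pm1$,
$$\mathcal M_\tau[l(y,\cdot)](x)=\mathcal M_\tau[\ell](yx),$$
and $(s,y,yg)$ has the same law as $(s,y,g)$. Hence $H$ is the function in braces in (2). By (9), in the notation of (4), the equation $\nabla H=0$ reads
$$\lambda\mu+\frac\alpha\tau\mathbb E[sy(x-P)]=0,\qquad\lambda\delta-\frac\delta\tau+\frac\alpha\tau\mathbb E[g(x-P)]=0,\qquad\delta^2=\alpha\,\mathbb E[(x-P)^2].$$
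Since $\mathbb E[syx]=\mu$ and $\mathbb E[gx]=\delta$, these are the equations (4). Theorem 2.1 follows. ∎

## Supplementary material

Sec. I collects the facts from convex analysis used above. Sec. II treats the averages over the labels and the moments of the overlaps.

### I Facts from convex analysis

**Moreau–Yosida regularization.** The following properties are standard [16, 17]. The function $\mathcal M_\tau(x)$ is jointly convex and differentiable in $(x,\tau)$, with derivatives (9). Its derivative in $x$ is $1/\tau$-Lipschitz. As a minimum of affine functions of $1/\tau$, it is concave in $1/\tau$. We also have
$$\begin{gathered}\mathcal M_{2\tau}(0)-\frac{x^2}{2\tau}\le\mathcal M_\tau(x)\le\mathcal M_{\tau/2}(0)+\frac{x^2}\tau,\\ (x-\mathcal P_\tau(x))^2\le4\tau\big(\mathcal M_\tau(x)-\mathcal M_{2\tau}(x)\big).\end{gathered}\tag{12}$$
The first line comes from $z^2/2-x^2\le(z-x)^2\le2z^2+2x^2$. The second comes from trying $z=\mathcal P_\tau(x)$ in the definition of $\mathcal M_{2\tau}(x)$.

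The density of $\mathcal N(0,\rho)$ with respect to $\mathcal N(0,\bar\rho)$ is bounded. So (A) and (12) show that the integrand of $K$ is integrable for every $(\theta,\tau)$. Difference quotients of a convex function are monotone, which justifies differentiating under the expectation. Thus $K$ has the properties listed at the start of Sec. 4.

For $\tau\le1$, trying $z=\mathcal P_1(x)$ gives
$$\tau\mathcal M_\tau(x)\le|\mathcal M_1(x)|+\tfrac12(x-\mathcal P_1(x))^2.$$
By (12), this bound is integrable for the loss $l(y,\cdot)$ at $x=\mu s+\delta g$. Also $\tau\mathcal M_\tau(x)\le\tau\,l(y,x)\to0$ pointwise. Fatou's lemma then gives
$$\limsup_{\tau\to0}\ \tau H(\theta,\tau)\le-\delta^2/2.\tag{13}$$

**Uniform smoothing.** Let $\ell:\mathbb R\to\mathbb R$ be convex and let $\varepsilon>0$. On each interval $[j,j+1]$, interpolate $\ell$ linearly on a grid fine enough that the error is at most $\varepsilon/2$. The interpolant is convex and its corners are isolated.

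Near each corner, convolve it with a smooth, even probability kernel of small enough support. Such a kernel leaves affine pieces unchanged, so the modifications fit together. The result is a smooth convex function within $\varepsilon$ of $\ell$. Taking the first dyadic mesh and radius that work makes the construction measurable in the label.

**Lemma I.1 (Limits of convex functions).** *Let $h_d$ and $h$ be finite convex functions on an open convex set $C\subset\mathbb R^p$, with $h_d\to h$ on a dense subset. Then $h_d\to h$ locally uniformly. If all the functions are differentiable, their gradients also converge locally uniformly. If $h(x)\to\infty$ as $\|x\|\to\infty$ in $C$, then $\inf_Ch_d\to\inf_Ch>-\infty$.*

*Proof.* The first two claims are [16, Thms. 10.8 and 25.7]. For the third, $\inf h$ is finite because $h$ has an affine minorant and tends to infinity. Clearly $\limsup_d\inf h_d\le\inf h$.

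Fix $x_0\in C$ and $t\in(0,1)$. The set $C_t=tx_0+(1-t)\overline C$ is closed, convex and contained in $C$. Choose a closed ball $D$ centred at $x_0$ with $h\ge h(x_0)+1$ on $C\cap\partial D$. Convergence is uniform on $C_t\cap D$, so $h_d>h_d(x_0)$ on $C_t\cap\partial D$ for large $d$. By convexity,
$$\inf_{C_t}h_d=\inf_{C_t\cap D}h_d\ge\inf_Ch-o(1).$$
Finally, $(1-t)h_d(x)\ge\inf_{C_t}h_d-t\,h_d(x_0)$ for every $x\in C$. Let $d\to\infty$ and then $t\to0$. ∎

### II Averages over the labels

**Mean and variance of $J$.** Fix $(\theta,\tau)$, write $\mathcal M_\tau=\mathcal M_\tau[l(y,\cdot)]$, and put
$$\Xi(s,y)=1+s^2+|\mathcal M_{\tau/2}(0)|+|\mathcal M_{2\tau}(0)|.$$
Constants $C$ below depend only on $(\theta,\tau)$. By (12), both $\mathbb E_g|\mathcal M_\tau(\mu s+\delta g)|$ and $\mathcal M_\tau'(0)^2$ are at most $C\,\Xi$. Since $\mathcal M_\tau'$ is $1/\tau$-Lipschitz,
$$|\mathcal M_\tau(\mu s+\delta g)-\mathcal M_\tau(\mu s)|\le|\delta g|\Big(|\mathcal M_\tau'(0)|+\frac{|\mu s|}\tau\Big)+\frac{\delta^2g^2}{2\tau}.$$
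So the variance over $g$ is also at most $C\,\Xi$. With $t_i=r_ds_i$, it remains to show that, in probability,
$$\frac1d\sum_i\mathbb E_g\,\mathcal M_\tau[l(y_i,\cdot)]\Big(\frac{\mu t_i}{r_d}+\delta g\Big)\to K(\theta,\tau),\qquad d^{-3/2}\sum_i\Xi\Big(\frac{t_i}{r_d},y_i\Big)\to0.\tag{14}$$

Suppose first that $\bar\rho>\rho$. The pairs $(t_i,y_i)$ are i.i.d. Their density with respect to the law of $(\sqrt{\bar\rho}\,s,\varphi(\sqrt{\bar\rho}\,s))$ converges pointwise, and is at most $\sqrt{\bar\rho}/r_d$ for large $d$. By (A), the summands in (14) are therefore uniformly integrable, and their means converge by dominated convergence. The weak law of large numbers for uniformly integrable arrays gives (14).

Now suppose that $w^\star\sim\mathcal N(0,\rho I_d)$ and $\bar\rho=\rho$. Since $\sqrt d\,(r_d-\sqrt\rho)$ is tight, it suffices to treat sequences with $r_d=\sqrt\rho+O(d^{-1/2})$.

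Under the reference law in which $t_i\sim\mathcal N(0,\rho)$ and $y_i=\varphi(t_i)$, (14) follows from the i.i.d. law of large numbers. The factor $\sqrt\rho/r_d\to1$ is absorbed in $\mu$, where convergence is locally uniform by convexity. The true law of the $n$ pairs has relative entropy $O(n(r_d-\sqrt\rho)^2)=O(1)$ with respect to the reference law. Events of vanishing reference probability therefore have vanishing true probability, and (14) holds again.

**Moments of the overlaps.** Let $b=(b(y_i))_{i\le n}$. The vector $X^\top b/\sqrt d$ is a subgradient at $0$ of the $\lambda$-strongly convex objective in (1). Hence
$$\sqrt q\le\frac1\lambda\cdot\frac{\|X\|_{\rm op}}{\sqrt d}\cdot\frac{\|b\|}{\sqrt d}.$$
The ratio $\|X\|_{\rm op}/\sqrt d$ is bounded in every $L^p$ with $p<\infty$ [18, Thm. 4.4.5]. The ratio $\|b\|/\sqrt d$ is bounded in $L^4$ by hypothesis. So $\sqrt q$ is bounded in $L^3$, and $|m|\le\sqrt q\,\|w^\star\|/\sqrt d$ is bounded in $L^{6/5}$. Both overlaps are uniformly integrable, which upgrades (3) to $L^1$. In particular the averaged overlaps used in [1] have the same limits.

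## References

[1] B. Aubin, F. Krzakala, Y. M. Lu, L. Zdeborová. Generalization error in high-dimensional perceptrons: Approaching Bayes error with convex optimization. NeurIPS 2020. arXiv:2006.06560.

[2] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[3] M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

[4] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. COLT 2015.

[5] C. Thrampoulidis, E. Abbasi, B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory* 64, 2018.

[6] R. Ghane, V. Malik, B. Hassibi. A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

[7] D. Donoho, A. Montanari. High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166, 2016.

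[8] P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116, 2019.

[9] N. El Karoui. Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445.

[10] P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators with bounded p/n. arXiv:2204.06990.

[11] V. Malik, B. Hassibi. Deriving approximate message passing from the convex Gaussian min-max theorem. arXiv:2606.27769.

[12] A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. MSML 2020.

[13] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

[14] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

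[15] J. E. Taylor. A Gaussian kinematic formula. *Ann. Probab.* 34, 2006.

[16] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[17] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis.* Springer, 1998.

[18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
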